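# ON THE RATE OF APPROXIMATION OF FUNCTIONS BY EXPONENTIAL SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the functions on an interval, or on a cube of any dimension, that can be approximated in $L^p$, $2\le p<\infty$, at a given algebraic rate by sums of exponentials with arbitrary complex exponents and weights. They are exactly the functions approximable at that rate by $n$ terms of one fixed orthonormal basis of local cosines. In $L^2$ this is an explicit condition on the size of the coefficients. The main step is a Bernstein inequality that requires neither separation of the exponents nor a bound on the weights. For $1\le p<2$, and in the uniform norm for Hölder functions vanishing at the ends of an interval, the two methods agree up to logarithmic factors. On a ball of dimension $d\ge2$, no orthonormal basis can play this role in $L^2$ for a rate $n^{-\alpha}$ with $\alpha>1/(d-1)$.

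## 1. Introduction

We ask which functions on the cube $Q=(0,1)^d$ are well approximated by short exponential sums,

$$g(x)=\sum_{m=1}^{n}w_me^{\lambda_m\cdot x},\qquad w_m\in\mathbb C,\quad\lambda_m\in\mathbb C^d. \tag{1.1}$$

For $d=1$, Beylkin and Monzón [3] gave an algorithm for constructing such approximations. They found that many oscillatory or singular functions need far fewer terms than in a Fourier series. They related the number of terms to the singular values of a Hankel matrix, but did not determine for which functions it is small. Our goal is a description of these functions that involves neither exponential sums nor matrices.

Two examples show what such a description must account for. First, consider

$$\sqrt x,\qquad |x-\tfrac13|,\qquad x\sin(1/x)$$

in $L^2(0,1)$. For the first function the error of the best approximation (1.1) decays faster than any power of $n$. For the other two, as we will see, it has exact order $n^{-3/2}$. Thus the position of a singularity matters as much as its strength.

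Second, consider the $n$-term sum

$$e^{i\xi x}\Big(\frac{e^{\eta x}-1}{\eta}\Big)^{n-1},$$

with $\xi$ large and $\eta$ small. Its norm stays bounded while its derivative and its weights become arbitrarily large. Neither can therefore be estimated in terms of $n$ and the norm, which is the main obstacle to an inverse theorem.

Let $\mathcal E_n$ be the set of sums (1.1), with $\mathcal E_0=\{0\}$. We compare it with the set $\mathcal S_n$ of linear combinations of at most $n$ elements of a local cosine basis, whose windows shrink dyadically toward the boundary of $Q$. Put

$$E_n(f)_p=\inf_{g\in\mathcal E_n}\|f-g\|_{L^p(Q)},\qquad S_n(f)_p=\inf_{s\in\mathcal S_n}\|f-s\|_{L^p(Q)}.$$

For $2\le p<\infty$ we prove that a sum of either kind can be converted into one of the other kind, with relative error $\epsilon$, at the cost of multiplying its length by a power of $\log\epsilon^{-1}$. This factor does not depend on $n$, on the exponents, or on the weights. It follows that, for every $\alpha>0$,

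$$E_n(f)_p=\mathcal O(n^{-\alpha})\iff S_n(f)_p=\mathcal O(n^{-\alpha}). \tag{1.2}$$

For $p=2$, both conditions say that the $n$th largest local cosine coefficient of $f$ is $\mathcal O(n^{-\alpha-1/2})$.

This has three consequences in $L^2$. The optimal algebraic rate is attained by sorting coefficients, with no search for exponents. For functions supported inside $Q$, free exponents give the same algebraic rates as the largest terms of the Fourier series. Finally, $\sum n^{-1/2}E_n(f)_2$ is finite exactly when $f$ is an absolutely convergent series of exponentials, which supplies a converse to the sampling bound of Maurey and Barron [19, 2]. For the uniform norm on an interval, which is the setting of [3], we obtain corresponding results for Hölder functions up to logarithmic factors.

Exponential sums, rational functions and splines with free knots are the classical families of nonlinear approximation [6]. For the last two, algebraic rates were characterized by Peller, Semmes, Pekarskii and Petrushev [15, 22, 14, 18]; see also [9]. On a half-line and in $L^2$, the Laplace transform reduces our problem to rational approximation. Infinite sequences can likewise be treated by infinite Hankel matrices [20]. These reductions do not apply on a finite interval, where growing, decaying and undamped terms occur together. For real exponents there is a sharp inequality for the derivative [4], but the second example rules out such an inequality for unrestricted complex exponents; see [11] for related estimates.

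The closest earlier results that we know are the Schatten class criteria of Rochberg [21] and Peller [16] for Hankel operators on a finite interval, and of Peng [17] on a cube. The kernel $g(x+y)$ has rank at most $n$. These criteria therefore yield inequalities of the type of Theorem 3.1 in one particular weighted $L^2$ norm, the Hilbert–Schmidt norm of the operator. We use instead the kernel $g(t^0+\dots+t^k)$ with $k$ large. Such kernels appear in data fitting [13]. Here they give an elementary proof, with explicit constants, for a class of weights wide enough to reach the unweighted $L^p$ norms.

In the next section we collect properties of the basis. The Bernstein inequality and the conversion theorem are proved in Section 3, and the characterization in Section 4. Examples follow in Section 5. Section 6 treats the uniform norm and Section 7 the ball, with the proof for the ball given in the appendix.

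## 2. Preliminary Considerations: Properties of Local Cosine Bases

Positive constants $C$ and $c$ may depend on $d$, $p$ and the window fixed below. Other dependence is indicated where it occurs.

### 2.1. The basis.

Fix a smooth function $r\ge0$ with $r(t)=0$ for $t\le-1$, $r(t)^2+r(-t)^2=1$, and the Gevrey bounds $|r^{(j)}|\le C^{j+1}j!^2$. For example, take $r(t)=\sin(\frac\pi2\int_{-\infty}^t\rho)$, where $\rho$ is the probability density on $(-1,1)$ proportional to $e^{-1/(1-t^2)}$. The window

$$b(u)=r\big(3(u-1)\big)\,r\big(\tfrac32(2-u)\big)$$

is supported in $[2/3,8/3]$.

Divide $(0,1)$ into the intervals $[h,2h]$ and $[1-2h,1-h]$, where $h=\frac14,\frac18,\dots$. For such an interval $I$, with left endpoint $t_I$, put $u_I(x)=x/h$ or $(1-x)/h$, respectively, and

$$b_I(x)=b(u_I(x)),\qquad\psi_{I,l}(x)=\cos\frac{\pi(l+\frac12)(x-t_I)}{h},\quad l=0,1,\dots$$

For a box $R=I_1\times\dots\times I_d$ and a multi-index $l$, let $b_R$ and $\psi_{R,l}$ be the tensor products. By the construction of Coifman and Meyer [7, 1], the functions

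$$\phi_{R,l}=2^{d/2}|R|^{-1/2}\,b_R\,\psi_{R,l}$$

form an orthonormal basis of $L^2(Q)$. A basis of this kind was used in [12] to study time-frequency localization. We call $c_{R,l}(f)=\int f\phi_{R,l}$ the *coefficients* of $f$, and

$$a_{R,l}(f)=2^{d/2}|R|^{-1/2}c_{R,l}(f)=\frac{2^d}{|R|}\int f\,b_R\,\psi_{R,l} \tag{2.1}$$

its *amplitudes*.

### 2.2. Folding.

For $d=1$ and $x\in I$ define

$$f_I(x)=(b_If)(x)+(b_If)(2t_I-x)-(b_If)(2t_I+2h-x).$$

Extend $f_I$ evenly about the left endpoint of $I$ and oddly about the right one. Doing this in each variable defines $f_R$. The amplitudes $a_{R,l}(f)$ are the coefficients of $f_R$ in the system $\psi_{R,l}$, which is orthogonal and complete on $R$, and $f=\sum_Rb_Rf_R$ almost everywhere.

The supports $R^*$ of the windows have bounded overlap. Hence, for $1\le p\le\infty$,

$$\|f_R\|_{L^p(R)}\le C\|f\|_{L^p(R^*)},\qquad\Big\|\sum_Rb_RF_R\Big\|_p\le C\Big(\sum_R\|F_R\|_{L^p(R)}^p\Big)^{1/p}, \tag{2.2}$$

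where the $F_R$ are any functions with the symmetries of $f_R$. For $p=\infty$ the last sum is replaced by a supremum.

### 2.3. Two expansions of the window.

The Gevrey bounds imply that the Fourier coefficients of $b$ on $[0,4]$ satisfy $|\hat b_\nu|\le Ce^{-c\sqrt{|\nu|}}$. Thus

$$\sum_{\nu\in\mathbb Z}|\hat b_\nu|^\tau\le C\tau^{-2},\qquad0<\tau\le1. \tag{2.3}$$

The function $b(-\log z)/(z(1-z))$ has compact support in $(0,1)$ and obeys Gevrey bounds of the same order. Truncating its Chebyshev series and setting $z=e^{-u}$, we obtain for each $K\ge2$ a linear combination $b^K$ of $e^{-u},\dots,e^{-Ku}$ with

$$|b(u)-b^K(u)|\le Ce^{-c\sqrt K}\zeta(u),\qquad\zeta(u)=e^{-u}(1-e^{-u}),\quad u\ge0. \tag{2.4}$$

### 2.4. Sampling.

Let $F=\sum_la_l\psi_{R,l}$ with $\sum|a_l|<\infty$, and let $1\le p<\infty$. For every $m\ge0$ there is a combination $F^m$ of at most $m$ of the $\psi_{R,l}$ such that

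$$\|F-F^m\|_{L^p(R)}\le C|R|^{1/p}(m+1)^{-1/2}\sum_l|a_l|. \tag{2.5}$$

This is Maurey's argument [19] (compare [10]). One draws $m$ indices independently, with probabilities proportional to $|a_l|$, and applies the Marcinkiewicz–Zygmund inequality at each point.

## 3. Conversion Theorems for Exponential Sums

This section contains the two main estimates. The first says that every exponential sum of length $n$ has about $n$ significant coefficients.

**Theorem 3.1.** *For all $g\in\mathcal E_n$ and $0<\tau\le2$,*

$$\sum_{R,l}|c_{R,l}(g)|^\tau\le C\,\tau^{-4d}\,n^{1-\tau/2}\,\|g\|_{L^2(Q)}^\tau. \tag{3.1}$$

The second converts each kind of sum into the other.

**Theorem 3.2.** *Let $n\ge1$ and $0<\epsilon\le\frac12$.*

1. *If $1\le p\le\infty$ and $s\in\mathcal S_n$, then $E_m(s)_p\le\epsilon\|s\|_p$ for $m\ge Cn\log^{2d}(1/\epsilon)$.*
2. *If $2\le p<\infty$ and $g\in\mathcal E_n$, then $S_m(g)_p\le\epsilon\|g\|_p$ for $m\ge Cn\log^{4d}(1/\epsilon)$.*
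3. *If $1\le p<2$ and $g\in\mathcal E_n$, then $S_m(g)_p\le\epsilon\|g\|_p$ for $m\ge Cn\log^{4d}(n/\epsilon)$.*

*Remark 3.3.* The power of $n$ in (3.1) is sharp. Part 1, applied to a sum of $n$ basis functions, gives an element of $\mathcal E_{Cn}$ with norm at most $2\sqrt n$ and at least $n/2$ coefficients of modulus at least $1/4$.

*Remark 3.4.* Part 2 fails for $p=\infty$. The two-term sum $\sin(2^J\pi x)$ attains modulus one in at least $cJ$ of the intervals $I$, whereas the support of a basis function meets only three of them.

We derive the estimates for $g$ from a weighted inequality at one corner of $Q$. Let $\mathcal D$ be the set of boxes $R=\prod[h_i,2h_i]$ of our partition that lie in $(0,\frac12]^d$. The other corners are treated by reflection. Reflections preserve $\mathcal E_n$ and the windows, and they change only the phases of the cosines, which play no role below.

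Write $[x]=x_1\cdots x_d$. Let $U$ be a positive function on $Q$ such that, for some $0<\theta\le1$,

$$\Big(\frac{[y]}{[x]}\Big)^3\le\frac{U(y)}{U(x)}\le\Big(\frac{[y]}{[x]}\Big)^\theta\quad\text{whenever }y_i\le x_i\text{ for all }i. \tag{3.2}$$

Put $U_R=U(h_1,\dots,h_d)$ and

$$\|g\|_U^2=\int_{(0,3/4)^d}|g(x)|^2\,U(x)\,\frac{dx}{[x]}.$$

**Proposition 3.5.** *Let $g\in\mathcal E_n$, let $k\ge1$ be an integer, and put $\tau=2/(k+1)$. Then*

$$\sum_{R\in\mathcal D}\sum_l\big|U_R^{1/2}a_{R,l}(g)\big|^\tau\le C_0\,k^{4d}\,n^{1-\tau/2}\,\|g\|_U^\tau. \tag{3.3}$$

*If the $m=C_1k^{4d}n$ largest of the numbers $U_R^{1/2}|a_{R,l}(g)|$ are deleted, the sum of the others is at most*

$$\sqrt m\,e^{-k}\,\|g\|_U. \tag{3.4}$$

*The constant $C_0$ and the integer $C_1$ depend only on $d$, $\theta$ and the window.*

*Proof.* We express windowed Fourier coefficients of $g$ through the kernel $G(t^0,\dots,t^k)=g(t^0+\dots+t^k)$. We then use, in $k$ of its variables, that $G$ lies in a space of dimension at most $n$.

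Let $\mu(t)=U(t)^{1/(k+1)}/[t]$, and consider the Hilbert spaces

$$\mathcal H_0=L^2\big((0,\tfrac23)^d,\mu\,dt\big),\qquad\mathcal H_1=L^2\big((0,\tfrac1{12k})^d,\mu\,dt\big).$$

Both measures are finite by (3.2). We regard $G$ as an element of $\mathcal H_0\otimes\mathcal H_1^{\otimes k}$.

To estimate its norm, put $x=\sum_jt^j$ and $t^j_i=x_iz^j_i$, so that $x\in(0,\frac34)^d$. By (3.2),

$$\prod_{j=0}^kU(t^j)^{1/(k+1)}\le U(x)\prod_{i,j}(z^j_i)^{\theta/(k+1)}.$$

For each $i$, the measure $\prod_jdt^j_i/t^j_i$ becomes $(dx_i/x_i)\,dz_i/\prod_jz^j_i$, where $z_i$ ranges over a subset of the standard simplex. Dirichlet's integral gives

$$\|G\|^2\le\bigg(\frac{\Gamma(\frac\theta{k+1})^{k+1}}{\Gamma(\theta)}\bigg)^d\|g\|_U^2\le\Big(\frac{k+1}\theta\Big)^{d(k+1)}\|g\|_U^2. \tag{3.5}$$

Next we define test functions. For $R\in\mathcal D$ let

$$X_R=\prod_i\Big[\frac{h_i}3,\frac{8h_i}3\Big],\qquad Y_R=\prod_i\Big[\frac{h_i}{6k},\frac{h_i}{3k}\Big],\qquad\kappa_R=U_R^{1/(k+1)}.$$

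Condition (3.2) and the bound $(6k)^{-3d/(k+1)}\ge c$ give $\mu\ge c\kappa_R/|R|$ on $X_R$ and $\mu\ge c\kappa_R/|Y_R|$ on $Y_R$. For $\xi$ in the lattice $\prod_i\frac\pi{2h_i}\mathbb Z$, set

$$\mathbf u_{R,\xi}=\frac{\kappa_R^{1/2}\chi_{X_R}e^{i\xi\cdot t}}{|R|\,\mu}\in\mathcal H_0,\qquad\mathbf v_{R,\xi}=\frac{\kappa_R^{1/2}\chi_{Y_R}e^{i\xi\cdot t}}{|Y_R|\,\mu}\in\mathcal H_1.$$

Parseval's identity on $\prod[0,4h_i]$ shows that

$$\sum_\xi|\langle F,\mathbf u_{R,\xi}\rangle|^2=\frac{4^d\kappa_R}{|R|}\int_{X_R}|F|^2dt,\qquad\sum_\xi|\langle F,\mathbf v_{R,\xi}\rangle|^2=\frac{(24k)^d\kappa_R}{|Y_R|}\int_{Y_R}|F|^2dt.$$

Each of the two families of boxes has bounded overlap, so

$$\sum_{R,\xi}|\langle F,\mathbf u_{R,\xi}\rangle|^2\le C\|F\|_{\mathcal H_0}^2,\qquad\sum_{R,\xi}|\langle F,\mathbf v_{R,\xi}\rangle|^2\le Ck^d\|F\|_{\mathcal H_1}^2. \tag{3.6}$$

Let $\omega_R$ be the convolution of $\chi_{X_R}$ with $k$ copies of $\chi_{Y_R}/|Y_R|$. It equals one on $R^*$ and is supported in $\prod[h_i/2,3h_i]$. By construction,

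$$y_{R,\xi}:=\big\langle G,\mathbf u_{R,\xi}\otimes\mathbf v_{R,\xi}^{\otimes k}\big\rangle=\frac{U_R^{1/2}}{|R|}\int g(x)\,\omega_R(x)\,e^{-i\xi\cdot x}dx. \tag{3.7}$$

Let $P$ be the orthogonal projection of $\mathcal H_1$ onto the span $V$ of the exponentials occurring in $g$. Since $G\in\mathcal H_0\otimes V^{\otimes k}$, each $\mathbf v_{R,\xi}$ in (3.7) may be replaced by $P\mathbf v_{R,\xi}$. Therefore

$$|y_{R,\xi}|\le\|P\mathbf v_{R,\xi}\|^k\,D_{R,\xi},$$

where $D_{R,\xi}$ is the norm in $\mathcal H_1^{\otimes k}$ of the inner product of $G$ with $\mathbf u_{R,\xi}$ in the variable $t^0$.

The first inequality in (3.6) gives $\sum D_{R,\xi}^2\le C\|G\|^2$. The second, summed over an orthonormal basis of $V$, gives $\sum\|P\mathbf v_{R,\xi}\|^2\le Ck^dn$. By Hölder's inequality and (3.5),

$$\sum_{R,\xi}|y_{R,\xi}|^\tau\le(Ck^dn)^{\frac k{k+1}}\big(C\|G\|^2\big)^{\frac1{k+1}}\le Ck^{2d}n^{1-\tau/2}\|g\|_U^\tau. \tag{3.8}$$

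It remains to change the window. Write $b_R=\omega_Rb_R$ and expand the last factor in its Fourier series on $\prod[0,4h_i]$. This shows that replacing $\omega_R$ by $b_R$ in (3.7) convolves the array $y_{R,\cdot}$ with $\hat b$ in each variable. Since $\tau\le1$, (2.3) shows that the sum in (3.8) grows by a factor of at most $Ck^{2d}$. Each $\psi_{R,l}$ is a combination of $2^d$ exponentials with frequencies in our lattice, and different $l$ use different frequencies. In view of (2.1), this proves (3.3).

For a decreasing nonnegative sequence and $\tau\le1$ we have $\sum_{j>m}y_j\le m^{1-1/\tau}(\sum y_j^\tau)^{1/\tau}$. The sum of the undeleted numbers is thus at most

$$\sqrt m\,(C_0k^{4d})^{1/2}\,(C_0/C_1)^{k/2}\,\|g\|_U.$$

For large $C_1$ this gives (3.4) for all $k\ge1$. □

*Proof of Theorem 3.1.* Take $U(x)=[x]$. Then $\|g\|_U\le\|g\|_2$ and $U_R^{1/2}a_{R,l}=2^{d/2}c_{R,l}$. Summing (3.3) over the corners proves (3.1) for $\tau=2/(k+1)$. For $\tau=2$ it is Parseval's identity. For any other $\tau$, use Hölder's inequality between the exponent $2$ and the largest exponent $2/(k+1)$ below $\tau$. □

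*Proof of Theorem 3.2.* For Part 1, replace $b$ by $b^K$ in each window of $s=\sum b_Rs_R$. The result $g$ is an exponential sum with at most $(2K)^dn$ terms. With $\zeta_R(x)=\prod_i\zeta(u_{I_i}(x_i))$, estimate (2.4) gives

$$|s-g|\le Ce^{-c\sqrt K}\sum_R\zeta_R|s_R|.$$

We have $\sum_R\zeta_R\le C$, because $\zeta(u)\le\min(u,e^{-u})$ and the lengths $h$ are dyadic. The cube is tiled by reflected copies of $R$, on each of which $s_R$ has the same norm, and $\zeta_R$ decays geometrically from copy to copy. Hence, by Hölder's inequality and (2.2),

$$\int_Q\Big(\sum_R\zeta_R|s_R|\Big)^p\le C\sum_R\int_Q\zeta_R|s_R|^p\le C\sum_R\|s_R\|_{L^p(R)}^p\le C\|s\|_p^p.$$

The case $p=\infty$ is immediate. Taking $K$ of order $\log^2(1/\epsilon)$ proves Part 1.

For Parts 2 and 3, let $\|g\|_p=1$. It suffices to approximate $\sum_{R\in\mathcal D}b_Rg_R$. We adapt the weight $U$ to $g$ by means of a slowly varying envelope, a device familiar from [23]. Let

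$$R'=\prod[h_i/2,3h_i],\qquad R''=\prod[h_i/4,4h_i],\qquad\gamma_R=\|g\|_{L^p(R'')},$$

so that $\sum\gamma_R^p\le C$. Define

$$\beta(x)=\sup_{R\in\mathcal D}\ \gamma_R\prod_i\min\Big(\frac{x_i}{h_i},\frac{h_i}{x_i}\Big)^{1/p^2},\qquad\beta_R=\beta(h_1,\dots,h_d).$$

Then $\beta_R\ge\gamma_R>0$. Bounding the supremum of the $p$th powers by their sum gives $\sum\beta_R^p\le C$. Since $|p-2|\le p$, the function

$$U(x)=\beta(x)^{p-2}[x]^{2/p}$$

satisfies (3.2) with $\theta=1/p$. The boxes $R'$ cover $(0,\frac34)^d$, so

$$\|g\|_U^2\le C\sum_R\beta_R^{p-2}|R|^{2/p-1}\|g\|_{L^2(R')}^2. \tag{3.9}$$

If $p\ge2$, Hölder's inequality bounds each term by $C\beta_R^{p-2}\gamma_R^2\le C\beta_R^p$. Thus $\|g\|_U\le C$.

If $p<2$, we use the translation invariance of $V$, in the manner of [5]. Let $B=\prod[0,h_i/4]$ and let $\{e_j\}$ be an Auerbach basis of $V$ in $L^1(B)$. At some point $y\in B$ we have $\sum|e_j(y)|\le n/|B|$. Hence $|v(y)|\le n|B|^{-1}\|v\|_{L^1(B)}$ for all $v\in V$. Applying this to translates of $g$ gives $\sup_{R'}|g|\le Cn|R|^{-1/p}\gamma_R$. By (3.9), $\|g\|_U\le Cn$.

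Now let $m=C_1k^{4d}n$ and keep the $m$ terms singled out in Proposition 3.5. Let $\delta_R$ be the sum of $U_R^{1/2}|a_{R,l}|$ over the other terms of the box $R$. Then

$$\sum_R\delta_R\le\sqrt m\,e^{-k}\|g\|_U.$$

Approximate those other terms by (2.5), using $\lfloor m\beta_R^p\rfloor$ cosines. Since $U_R^{1/2}=\beta_R^{p/2-1}|R|^{1/p}$, the resulting approximation of $g_R$ has error in $L^p(R)$ at most

$$C\beta_R\,\frac{\delta_R}{\sqrt m\,\beta_R^p}.$$

Approximating $g_R$ by zero gives error at most $C\beta_R$. In each box we take the better of the two. The $p$th power of its error is at most

$$C\beta_R^p\min\Big(1,\frac{\delta_R}{\sqrt m\,\beta_R^p}\Big)^p\le\frac{C\delta_R}{\sqrt m}.$$

By (2.2), the $p$th power of the total error is at most $Ce^{-k}\|g\|_U$. The number of terms is at most $m+m\sum\beta_R^p\le Cm$. We finish by taking $k$ of order $\log(1/\epsilon)$ if $p\ge2$, and of order $\log(n/\epsilon)$ if $p<2$. □

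## 4. Characterization of the Rate of Approximation

For $\alpha>0$ and $0<q\le\infty$, let $\mathcal A^\alpha_q(L^p)$ be the space of functions for which

$$\big\|\big(n^{\alpha-1/q}E_{n-1}(f)_p\big)_{n\ge1}\big\|_{\ell^q} \tag{4.1}$$

is finite. The case $q=\infty$ means that $E_n(f)_p=\mathcal O(n^{-\alpha})$. For $f\in L^2(Q)$, let $c_1^*\ge c_2^*\ge\cdots$ be the moduli of its coefficients.

**Theorem 4.1.** *Let $2\le p<\infty$, $\alpha>0$, $0<q\le\infty$ and $f\in L^p(Q)$.*

1. *The quantity (4.1) is equivalent to the same quantity with $S$ in place of $E$, with constants independent of $f$.*
2. *For $p=2$, we have $f\in\mathcal A^\alpha_q(L^2)$ if and only if $(n^{\alpha+1/2-1/q}c_n^*)\in\ell^q$.*
3. *If one of the sequences $x_n=E_n(f)_p$ and $x_n=S_n(f)_p$ is positive and satisfies $\inf_nx_{2n}/x_n>0$, then $E_n(f)_p\asymp S_n(f)_p$, with constants that may depend on $f$.*

*Remark 4.2.* For $1\le p<2$, the proof still shows that $S_n(f)_p=\mathcal O(n^{-\alpha})$ implies $E_n(f)_p=\mathcal O(n^{-\alpha})$. In the opposite direction, Theorem 3.2 with $\epsilon=n^{-\alpha}$ gives $S_n(f)_p=\mathcal O(n^{-\alpha}\log^{4d\alpha}n)$.

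*Proof.* We omit the index $p$. By Theorem 3.2, for every $A>0$,

$$S_m(g)\le C_A\Big(\frac n{m+1}\Big)^{2A}\|g\|,\qquad g\in\mathcal E_n,\quad m\ge0.$$

Let $m\ge2^J$. Choose $g_j\in\mathcal E_{2^j}$, $0\le j\le J$, with errors arbitrarily close to the best, and put $g_{-1}=0$. Approximate $g_j-g_{j-1}\in\mathcal E_{2^{j+1}}$ by $\lfloor m2^{(j-J)/2}/4\rfloor$ basis functions. These numbers add up to at most $m$. The relative error for the $j$th difference is at most $C_A(2^{(j+J)/2}/m)^{2A}\le C_A(2^j/m)^A$. Therefore

$$S_m(f)\le E_{2^J}(f)+C_A\sum_{j=0}^J\Big(\frac{2^j}m\Big)^AE_{\lfloor2^{j-1}\rfloor}(f). \tag{4.2}$$

The same argument proves (4.2) with $E$ and $S$ interchanged.

Take $m=2^J$ and $A>\alpha$. Convolution with a geometrically decaying sequence is bounded on every $\ell^q$, so Part 1 follows. Part 2 follows from $S_n(f)_2^2=\sum_{j>n}(c_j^*)^2$ and Hardy's inequality; see [9].

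For Part 3, suppose that $S_{2n}\ge2^{-\rho}S_n>0$ for all $n\ge1$, and take $A>\rho$. The interchanged form of (4.2) gives $E_n\le CS_n$ for $n=2^J$. Inserting this in (4.2) with $m=2^in$, we get

$$2^{-\rho i}S_n\le S_m\le E_n+C2^{-Ai}S_n.$$

For a large fixed $i$ this yields $E_n\ge cS_n$. Other values of $n$ follow by monotonicity. The case in which the hypothesis holds for $E_n$ is symmetric. □

### 4.1. An algorithm.

For $p=2$ the construction is explicit.

1. Compute the coefficients of $f$ and keep the $2^J$ largest.
2. For $0\le j\le J$, collect the terms whose rank lies in $(2^{j-1},2^j]$.
3. In the $j$th group, replace $b$ by $b^{K_j}$ with $K_j=K(J-j+1)^2$.

The output has $\mathcal O(2^J)$ exponentials. If $K$ is large enough in terms of $\alpha$, its error is $\mathcal O(2^{-J\alpha})$ whenever $E_n(f)_2=\mathcal O(n^{-\alpha})$. All exponents come from a countable set that does not depend on $f$.

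### 4.2. Size of the weights.

The definition of $E_n$ permits large weights that nearly cancel. For the following spaces such cancellation is unnecessary. The result is analogous to the atomic decompositions of Coifman and Rochberg [8].

**Corollary 4.3.** *Let $0<\tau\le1$ and $\alpha=1/\tau-1/2$. Then $f\in\mathcal A^\alpha_\tau(L^2)$ if and only if*

$$f=\sum_{m=1}^\infty w_me^{\lambda_m\cdot x}\quad\text{in }L^2(Q),\qquad\sum_m\|w_me^{\lambda_m\cdot x}\|_2^\tau<\infty. \tag{4.3}$$

*Proof.* By Theorem 4.1, membership means that $|f|_\tau:=\sum|c_{R,l}(f)|^\tau$ is finite. This quantity is subadditive, so (4.3) implies its finiteness by (3.1) with $n=1$.

Conversely, let $\phi$ be a basis function and let $\phi^K$ be obtained from it by replacing $b$ with $b^K$. Then $\phi^K\in\mathcal E_{(2K)^d}$ and $\|\phi-\phi^K\|_2\le Ce^{-c\sqrt K}$. Apply (3.1) to the differences $\phi^{j+1}-\phi^j$, $j\ge K$, and sum. This gives $|\phi-\phi^K|_\tau\le\frac12$ for some $K$ independent of $\phi$.

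Each term of $\phi^K$ is bounded by $C_K|R|^{-1/2}\prod_ie^{-u_{I_i}(x_i)}$, and so has norm at most $C_K$. Replacing each $\phi$ by $\phi^K$ in the expansion of $f$ therefore produces a series as in (4.3), whose sum of $\tau$th powers is at most $C_K|f|_\tau$. The remainder $f_1$ satisfies $|f_1|_\tau\le\frac12|f|_\tau$. Iteration completes the proof. □

## 5. Examples

### 5.1. Comparison with Fourier series.

Let $f\in L^2(Q)$ have compact support in $Q$. We claim that $f\in\mathcal A^\alpha_q(L^2)$ if and only if its ordinary Fourier coefficients satisfy the condition in Part 2 of Theorem 4.1.

The condition is sufficient because trigonometric sums are exponential sums. For necessity, take $\chi\in C_c^\infty(Q)$ equal to one on the support of $f$. Consider the linear map from $(c_{R,l})$ to the Fourier coefficients of $\chi\sum c_{R,l}\phi_{R,l}$. It is bounded on $\ell^2$. Only finitely many windows meet the support of $\chi$, so its columns are uniformly bounded in $\ell^\tau$ for each $\tau\le1$. It is therefore bounded on these spaces and, by real interpolation, on the Lorentz spaces between them and $\ell^2$. This proves the claim.

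In this sense, at algebraic rates in $L^2$, the advantage of exponential sums over adaptive Fourier approximation comes entirely from the boundary.

### 5.2. Singularities and oscillations.

Let $d=1$. For $f=\sqrt x$, integration by parts gives

$$|c_{I,l}|\le C_Ah^{1/2}(1+l)^{-A}\quad\text{for every }A. \tag{5.1}$$

The coefficients lie in every $\ell^\tau$, so $E_n(f)_2$ decays faster than any power.

For $f=|x-\frac13|$, estimate (5.1) holds except on $I=[\frac14,\frac12]$. There the coefficients are a nonzero multiple of $l^{-2}\cos(\pi(l+\frac12)/3)$, up to $\mathcal O(l^{-3})$. Thus $c_n^*\asymp n^{-2}$, and Theorem 4.1 gives $E_n(f)_2\asymp n^{-3/2}$.

Finally, let $f=x^\gamma\sin(x^{-\beta})$ with $\beta,\gamma>0$. On the right half of the interval (5.1) holds. On $I=[h,2h]$, van der Corput's lemma and integration by parts give

$$|c_{I,l}|\le C_A\,h^{\gamma+(1+\beta)/2}(1+lh^\beta)^{-A}.$$

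Counting the coefficients above a threshold yields $S_n(f)_2\le Cn^{-(\gamma+1/2)/\beta}$. For the reverse bound, the squares of the coefficients on the left intervals of length at most $h$ add up to at least $ch^{2\gamma+1}$. Each is at most $Ch^{2\gamma+1+\beta}$, so at least $ch^{-\beta}$ terms are needed to halve this sum. By Theorem 4.1,

$$E_n(f)_2\asymp n^{-(\gamma+1/2)/\beta}.$$

## 6. Approximation in the Uniform Norm

We return to the problem of [3]. Let $d=1$, and let $M(\epsilon)$ be the least number of exponentials that approximate $f$ within $\epsilon$ on $[0,1]$. Let $N(\epsilon)$ be the corresponding number of basis functions. Subtracting a two-term exponential sum, we may assume $f(0)=f(1)=0$. Let $a_1^*\ge a_2^*\ge\cdots$ be the moduli of the amplitudes of $f$.

**Theorem 6.1.** *Suppose that $f(0)=f(1)=0$ and $|f(x)-f(y)|\le H|x-y|^\gamma$, where $0<\gamma\le1$. Let $0<\epsilon\le H/3$ and $L=\log(H/\epsilon)$. With constants depending only on $\gamma$ and the window,*

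1. *$M(2\epsilon)\le CL^2N(\epsilon)$ and $N(C\epsilon)\le CL^4M(\epsilon)$;*
2. *if $m\ge CL^4M(\epsilon)$, then $\sum_{j>m}(a_j^*)^2\le CL\epsilon^2$;*
3. *if $m\ge1$ and $\sum_{j>m}a_j^*\le\epsilon\sqrt m$, then $M(C\epsilon)\le CL^3m$.*

*Remark 6.2.* For such $f$, Parts 2 and 3 give two explicit criteria.

- $M(\epsilon)$ is bounded by a power of $\log\epsilon^{-1}$ as $\epsilon\to0$ if and only if $a_n^*=\mathcal O(e^{-n^\theta})$ for some $\theta>0$. This is the type of growth observed in [3].
- For $\alpha>\frac12$, $M(\epsilon)=\mathcal O(\epsilon^{-1/\alpha})$ up to a power of the logarithm if and only if $a_n^*=\mathcal O(n^{-\alpha-1/2})$ up to a power of the logarithm.

By Remark 3.4, some logarithmic factor is necessary in the second inequality of Part 1.

*Proof.* A sum within $\epsilon$ of $f$ has norm at most $2H$. The first inequality thus follows from Part 1 of Theorem 3.2.

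Let $h_0=(\epsilon/H)^{1/\gamma}$, and call $I$ *long* if its length is at least $h_0$. There are at most $CL$ long intervals. On the others, (2.2) gives

$$\|f_I\|_\infty\le CHh^\gamma\le C\epsilon. \tag{6.1}$$

Let $n=M(\epsilon)$ and let $g\in\mathcal E_n$ satisfy $\|f-g\|_\infty\le\epsilon$. By Jackson's theorem, $n\le Ce^{L/\gamma}$. Apply Proposition 3.5 at both endpoints with $U(x)=x$. After $2C_1k^4n$ terms are set aside, the remaining amplitudes of $g$ on long intervals add up to at most

$$Ch_0^{-1/2}k^2\sqrt n\,e^{-k}H.$$

This is at most $\epsilon$ for some $k\le CL$. Let $s$ be the sum of the terms set aside on long intervals. Then $\|f_I-s_I\|_\infty\le C\epsilon$ for every long $I$. With (6.1) and (2.2), this completes Part 1.

By Parseval's identity on each interval, the squares of the amplitudes of $f-s$ add up to at most

$$2\sum_I\|f_I-s_I\|_\infty^2\le CL\epsilon^2+C\sum_{h<h_0}H^2h^{2\gamma}\le CL\epsilon^2.$$

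This proves Part 2.

For Part 3, discard the intervals that are not long. As a function of $x/h$, each $f_I$ has period $4$ and Hölder constant at most $CH$. Replace it by its Fejér mean of order $D=\lceil e^{2L/\gamma}\rceil$. This costs $C\epsilon$ and does not increase the modulus of any amplitude.

Keep the terms corresponding to $a_1^*,\dots,a_m^*$. Sample the others, over all long intervals together, with $m'$ independent draws as in Section 2.4. Each draw is bounded by $\epsilon\sqrt m$. By Hoeffding's inequality, the sampling error in a given $f_I$ at a given point exceeds $\epsilon$ with probability at most $4e^{-cm'/m}$.

The maximum of a trigonometric polynomial of degree $D$ is at most twice its maximum over $CD$ equispaced points. There are thus $CLD$ points to control, and some $m'\le CLm$ suffices. We obtain $N(C\epsilon)\le CLm$, and Part 1 of Theorem 3.2 finishes the proof. □

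## 7. Approximation on a Ball

One might expect every convex domain to have a basis with property (1.2). A curved boundary can prevent this.

**Theorem 7.1.** *Let $\Omega$ be the unit ball of $\mathbb R^d$, $d\ge2$, and let $\alpha>1/(d-1)$. For every orthonormal basis of $L^2(\Omega)$ there is a function whose error of best approximation in $L^2(\Omega)$ by $n$ exponentials is $\mathcal O(n^{-\alpha})$, while its error of best approximation by $n$ basis elements is not.*

The proof, given in the appendix, uses the fact that a plane wave overlaps with many nearly orthogonal exponentials concentrated at different points of the sphere.

## 8. Conclusions

On an interval or a cube, and in $L^p$ with $2\le p<\infty$, exponential sums with free complex exponents have the same algebraic rates of approximation as a fixed local cosine basis. In $L^2$ this gives an explicit test for the rate and a direct construction that attains it. For Hölder functions on an interval, the amplitudes also decide whether polylogarithmically many exponentials suffice in the uniform norm.

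Several questions remain. We have not optimized the powers of the logarithms, so our results do not determine the exact rate when convergence is faster than algebraic. We do not know whether the dependence on $\log n$ is needed for $p<2$, or whether a suitable basis exists on the ball for $\alpha\le1/(d-1)$.

## 9. Appendix

We prove Theorem 7.1. Suppose that, for some basis and some $\alpha>0$, the rate $n^{-\alpha}$ for exponential sums always implies the same rate for the basis. We show that $\alpha\le1/(d-1)$.

Both approximation spaces are quasi-Banach spaces continuously embedded in $L^2(\Omega)$. By the closed graph theorem the inclusion is bounded. In particular, every single exponential $e$ satisfies

$$\|e-e^{(m)}\|\le Cm^{-\alpha}\|e\|, \tag{9.1}$$

where $e^{(m)}$ consists of the $m$ largest terms in its expansion.

### 9.1. Two families of exponentials.

Let $T$ be large and put $v=T^{-(d+1)/2}$. Choose a maximal $T^{-1/2}$-separated set of unit vectors $\theta$. It has $J\asymp T^{(d-1)/2}$ elements. On $\Omega$ define

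$$s_\theta(x)=T(1-\theta\cdot x),\qquad u_\theta=v^{-1/2}e^{-s_\theta},$$

and extend $u_\theta$ by zero. We have $s_\theta(x)\ge T|x-\theta|^2/2$. The cap $\{s_\theta\le s\}$ has volume at most $Cvs^{(d+1)/2}$, and at least $cv$ when $s=1$. Hence

$$\|u_\theta\|\le C,\qquad\int u_\theta\ge c\sqrt v,\qquad\int u_\theta(s_\theta+\sqrt{s_\theta})\le C\sqrt v,\qquad\sum_\theta u_\theta\le Cv^{-1/2}. \tag{9.2}$$

Let $\Lambda_\theta$ be a rectangular lattice with step $\kappa T$ along $\theta$ and steps $\kappa\sqrt T$ in the perpendicular directions. If $\eta\in\Lambda_\theta$ is nearest to $\xi\in\mathbb R^d$, then $|(\xi-\eta)\cdot(x-\theta)|\le C\kappa(s_\theta+\sqrt{s_\theta})$ on $\Omega$. Write $e_\xi=e^{i\xi\cdot x}$. For a small fixed $\kappa$, (9.2) gives

$$|\langle e_\xi,u_\theta e_\eta\rangle|^2\ge cv. \tag{9.3}$$

The period cell of the functions $e_\eta$, $\eta\in\Lambda_\theta$, has volume $Cv$, and the corresponding periodization of $u_\theta$ is at most $Cv^{-1/2}$. Parseval's identity and the Cauchy–Schwarz inequality therefore yield

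$$\sum_\theta\sum_{\eta\in\Lambda_\theta}|\langle F,u_\theta e_\eta\rangle|^2\le C\sqrt v\sum_\theta\int|F|^2u_\theta\le C\|F\|^2. \tag{9.4}$$

Let $X$ consist of the points of $\pi\mathbb Z^d$ of length at most $T$. Since $\Omega\subset[-1,1]^d$,

$$\sum_{\xi\in X}|\langle F,e_\xi\rangle|^2\le C\|F\|^2. \tag{9.5}$$

For each $\xi\in X$ and each $\theta$, choose a nearest $\eta\in\Lambda_\theta$ and call the exponential $u_\theta e_\eta$ a *partner* of $\xi$. Each $\xi$ has $J$ partners. Counting lattice points, the set $Y$ of all partners satisfies $|Y|\le C|X|Jv$.

### 9.2. The counting argument.

For each $y\in Y$, mark the indices of its $m_0$ largest coefficients. Call an index *crowded* if it is marked for more than $D$ elements of $Y$. There are at most $m_0|Y|/D$ crowded indices.

Let $y'$ be the part of the expansion of $y$ on its marked indices that are not crowded. By (9.1), and by (9.4) applied to the crowded basis elements,

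$$\sum_y\|y-y'\|^2\le C|Y|\big(m_0^{-2\alpha}+m_0/D\big). \tag{9.6}$$

Each index occurs in at most $D$ of the $y'$. Consequently,

$$\sum_y|\langle F,y'\rangle|^2\le CD\|F\|^2. \tag{9.7}$$

For the same reason, if $m=\lfloor J/(2D)\rfloor$, then $e_\xi^{(m)}$ is orthogonal to $y'$ for at least $J/2$ partners $y$ of $\xi$. For these pairs,

$$\langle e_\xi,y\rangle=\langle e_\xi,y-y'\rangle+\langle e_\xi-e_\xi^{(m)},y'\rangle.$$

We sum the squared moduli over all such pairs. The left side is bounded below by (9.3). The first term on the right is bounded by (9.5) and (9.6), and the second by (9.7) and (9.1). After division by $|X|$,

$$cJv\le CJv\big(m_0^{-2\alpha}+m_0/D\big)+CDm^{-2\alpha}.$$

Fix $m_0$ and then $D$, independently of $T$, so that the first term on the right is at most half the left side. Since $Jv\asymp T^{-1}$ and $m\asymp T^{(d-1)/2}$, we obtain $T^{-1}\le CT^{-\alpha(d-1)}$ for all large $T$. Hence $\alpha\le1/(d-1)$. □
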